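# Sequence-form replicator dynamics that stay realization equivalent over any horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The replicator dynamics of an extensive-form game acts on exponentially many plans. Gatti, Panozzo and Restelli (2013) proposed a sequence-form replicator and stated that it is realization equivalent to the normal-form one. We show that in discrete time this can fail at the second generation, and that no map on sequence-form profiles repairs it. We then give a sequence-form replicator with memory that is realization equivalent at every generation, for any number of agents and any initial strategies. Computing $T$ generations takes polynomial time, multiplied by any one of the following factors:

- $2^T$, in polynomial space;
- $(T+1)^r$, for payoff rank $r$;
- $(e^{N\eta T}/\varepsilon)^{O(1)}$, for $N$ agents, selection strength $\eta$ and accuracy $\varepsilon$.

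Finally, we prove that predicting the normal-form replicator within $1/3$ is #P-hard, even with two agents and $\eta T\le T^\delta$, and is W[1]-hard in $r$.

## Introduction

Evolutionary game theory describes how populations adapt when successful behavior spreads. Its basic model is the replicator dynamics. In an extensive-form game, the replicating objects are the plans of the normal form (Cressman 2003), whose number can be exponential in the size of the tree. The sequence form (von Stengel 1996) has linear size, so one would like to follow the same evolution there.

Gatti, Panozzo and Restelli (2013), henceforth GPR, introduced a sequence-form replicator for two agents. Their main theorem states that if a normal-form profile and a sequence-form profile are realization equivalent, then so are their successors. Lanctot (2014) extended the dynamics to more agents, and Gatti and Restelli (2016) treated agent-form and logit dynamics.

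The proof of GPR assumes that the normal-form strategy randomizes independently across information sets. Continuous time preserves this property, a fact known as the invariance of the Wright manifold (Cressman 2003). Discrete time does not, just as additive selection creates linkage disequilibrium in population genetics (Felsenstein 1965). In discrete time, their argument therefore covers one generation from an independent start.

The closest later result is due to Farina, Lee, Luo and Kroer (2022), building on Takimoto and Warmuth (2003). They simulate normal-form *exponential* weights exactly, in linear time per round. Their method needs the weight of a plan to be a product over its sequences, which fails for the discrete-time replicator. For the latter we know of no earlier exact method beyond listing the plans or expanding $T$ generations into a sum over $T$-tuples of sequences.

Our contributions are the following.

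- We show that no memoryless sequence-form dynamics is realization equivalent to the discrete-time replicator.
- We add one nilpotent variable per generation to the equation of GPR. We prove that the resulting dynamics is realization equivalent at all times, with any number of agents, chance moves and correlated initial strategies. We also treat correlated strategies in continuous time.
- We give deterministic algorithms that run in polynomial time if the horizon is logarithmic or the payoff rank is bounded. For a fixed number of agents and inverse-polynomial accuracy, it is enough that the cumulative selection $\eta T$ is logarithmic.
- We show that the general prediction problem is equivalent to #P under Turing reductions, even at constant accuracy and under very weak selection.

The algorithms adapt known tools: multilinear coefficient extraction (Koutis and Williams 2009; Pratt 2019), inclusion–exclusion (Ryser 1963), and the low-rank expansion that Barvinok (1996) used for permanents. The hardness results concern polynomial horizons. They thus differ from the undecidability results of Andrade, Frongillo and Piliouras (2022), which concern unbounded time.

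## Game theoretical preliminaries

**Games and sequences.** We consider finite games with $N$ agents, perfect recall, chance moves and positive payoffs. We drop the agent index $i$ when possible. An agent's set of sequences is $Q$, and $\emptyset$ is the empty sequence. We write $H(q)$ for the set of her information sets at which her own past actions form $q$. For $h\in H(q)$, the available actions are $\rho(h)$, and $q|a$ is the extension of $q$ by $a\in\rho(h)$.

**Reduced normal form.** A *plan* is a prefix-closed set $p\subseteq Q$ that contains $\emptyset$ and, for every $q\in p$ and $h\in H(q)$, exactly one $q|a$ with $a\in\rho(h)$. A normal-form strategy $\pi$ is a distribution over plans. For a vector $v$ indexed by $Q$, put $v(p)=\sum_{q\in p}v(q)$.

**Behavioral strategies.** For a behavioral strategy $\sigma$, let $\sigma(q|a)$ be the probability of action $a$, and let $\sigma(\emptyset)=1$. The associated *product strategy* is $\pi_\sigma(p)=\prod_{q\in p}\sigma(q)$. Pure plans are product strategies, so every normal-form strategy is a mixture of product strategies.

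**Sequence form.** The sequence-form strategy realization equivalent to $\pi$ is $x(q)=\sum_{p\ni q}\pi(p)$. For $\pi_\sigma$ we denote it by $x_\sigma$.

The sparse matrix $U_i$ has rows $Q_i$ and columns $\prod_{j\ne i}Q_j$. Each entry sums payoff times chance probability over the leaves with the given sequences. Put $u_i(t)=U_i\bigotimes_{j\ne i}x_j(t)$. The expected payoff, or *fitness*, of plan $p$ is then $f(p,t)=\sum_{q\in p}u(q,t)$.

**Replicator dynamics.** With $\bar f(t)=\sum_p\pi(p,t)f(p,t)=x(t)^{\mathsf T}u(t)$, the discrete-time and continuous-time dynamics are

$$\pi(p,t+1)=\pi(p,t)\,f(p,t)/\bar f(t),\tag{1}$$

$$\dot\pi(p,t)=\pi(p,t)\,\big(f(p,t)-\bar f(t)\big).\tag{2}$$

**Example 1.** Agent 2 plays $\mathsf l$ or $\mathsf r$ and always receives 1. Agent 1 observes this move and plays $\mathsf A$, worth 3, or $\mathsf B$, worth 1. Agent 2 starts uniform and hence stays uniform. The plans $\mathsf{AA},\mathsf{AB},\mathsf{BA},\mathsf{BB}$ have fitness $3,2,2,1$.

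## Discrete-time replicator dynamics with memory for the sequence form

We begin by showing that the current sequence-form profile carries too little information.

**Proposition 2.** *In the game of Example 1, no map on sequence-form profiles reproduces all trajectories of (1) that start from fully mixed product strategies.*

*Proof.* From the uniform strategy, (1) gives $\pi(1)=(3,2,2,1)/8$ and $\pi(2)=(9,4,4,1)/18$. At each information set, the probability of $\mathsf A$ thus moves from $5/8$ to $13/18$. The product strategy $(25,15,15,9)/64$ also plays $\mathsf A$ with probability $5/8$ at each information set. Its successor is $(75,30,30,9)/144$, which plays $\mathsf A$ with probability $35/48\neq13/18$. $\square$

In particular, the discrete-time equivalence theorem of GPR is false as stated. The lemma in their appendix applies the formula $\pi(p)=\prod_{q\in p}\sigma(q)$, which $\pi(1)$ does not satisfy.

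Their notion of the fitness of a sequence remains useful. They assign to $q$ the value $\mathbf g_q(x)^{\mathsf T}u$, the payoff from playing the actions of $q$ surely and following $x$ elsewhere. Algorithm 1 computes this value. It makes sense over any commutative ring in which all the $X(q)$ are invertible.

> **Algorithm 1: sequence fitness $G(\cdot\,;X,u)$.**
>
> 1. From the leaves upward, for $q\in Q$ and $h\in H(q)$, set
> $$V(h)=\sum_{a\in\rho(h)}\frac{X(q|a)}{X(q)}V(q|a),\qquad V(q)=u(q)+\sum_{h\in H(q)}V(h).$$
> 2. Set $G(\emptyset)=V(\emptyset)$.
> 3. From the root downward, for $h\in H(q)$ and $a\in\rho(h)$, set $G(q|a)=G(q)-V(h)+V(q|a)$.

The update of GPR is $x(q)\mapsto x(q)G(q)/G(\emptyset)$. Its defect is that multiplying a product strategy by a sum $u(p)$ destroys the product form. If $z^2=0$, however, then

$$1+z\,u(p)=\prod_{q\in p}\big(1+z\,u(q)\big).\tag{3}$$

We therefore work in $\mathbb A_t=\mathbb R[z_0,\dots,z_{t-1}]/(z_0^2,\dots,z_{t-1}^2)$. An element of $\mathbb A_t$ is invertible exactly when its constant term is nonzero. Let $\langle X\rangle_t$ be the coefficient of $z_0\cdots z_{t-1}$ in $X$, with $\langle X\rangle_0=X$.

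Write each agent's initial strategy as $\pi(0)=\sum_{k=1}^M w_k\pi_{\sigma^k}$ with $w_k>0$. A behavioral start is the case $M=1$. Set $X^k(q,0)=w_kx_{\sigma^k}(q)$. Coordinates that start at zero are kept at zero, and their sequences are deleted from the tree of component $k$. The new dynamics is

$$X^k(q,t+1)=X^k(q,t)\,\Big(1+z_t\,G\big(q;X^k(t),u(t)\big)\Big),\tag{4}$$

$$x(q,t)=\frac{\sum_k\langle X^k(q,t)\rangle_t}{\sum_k\langle X^k(\emptyset,t)\rangle_t}.\tag{5}$$

The real vector $u(t)$ is formed from the opponents' strategies (5). For $M=1$, the first generation coincides with that of GPR.

**Example 3.** In Example 1 with the uniform start, $X(\emptyset,1)=1+2z_0$, and at either information set $X(\mathsf A,1)=\frac12(1+\frac52z_0)$. Algorithm 1 then gives $G(\emptyset)=2+\frac12z_0$ and $G(\mathsf A)=\frac52+\frac14z_0$. Hence $x(\mathsf A,2)=\frac{13/4}{9/2}=\frac{13}{18}$, the normal-form value.

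**Proposition 4.** *Update (4) keeps the retained coordinates invertible and preserves the constraints $X^k(q)=\sum_{a\in\rho(h)}X^k(q|a)$ for $h\in H(q)$.*

*Proof.* The update does not change constant terms. If the constraint holds at time $t$, then
$$\sum_aX(q|a)G(q|a)=X(q)\big(G(q)-V(h)\big)+X(q)V(h)=X(q)G(q),$$
so it holds at time $t+1$. $\square$

## Realization equivalence over any horizon

We need one lemma on product weights. Part (a) is the usual sum–product recursion, which over the reals underlies the kernel of Farina et al. (2022). Part (b) extends to rings the identity that GPR proved for product strategies.

**Lemma 5.** *Let $\mathbb A$ be a commutative ring and $E,u:Q\to\mathbb A$. Put $W(p)=\prod_{q\in p}E(q)$ and $X(q)=\sum_{p\ni q}W(p)$.*

*(a) All the $X(q)$ can be computed with $O(|Q|)$ additions and multiplications in $\mathbb A$.*

*(b) If all the $X(q)$ are invertible, then $\sum_{p\ni q}W(p)u(p)=X(q)\,G(q;X,u)$.*

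*Proof.* (a) For $h\in H(q)$ and $a\in\rho(h)$, define
$$S(h)=\sum_{a'\in\rho(h)}S(q|a'),\qquad S(q)=E(q)\prod_{h'\in H(q)}S(h'),$$
$$R(\emptyset)=1,\qquad R(q|a)=R(q)E(q)\prod_{h'\in H(q)\setminus\{h\}}S(h').$$
A plan containing $q$ consists of a continuation from $q$ and an independently chosen remainder. Their total weights are $S(q)$ and $R(q)$, so $X(q)=R(q)S(q)$. Products that omit one factor are obtained from prefix and suffix products, which gives the operation count.

(b) The definitions give $X(q)=R(q|a)S(h)$. Hence $S(h)$ is invertible and
$$X(q|a)=X(q)\,S(q|a)/S(h).\tag{6}$$
Pass to $\mathbb A[z]/(z^2)$ and multiply each $E(q)$ by $1+zu(q)$. By (6) and upward induction, $S(q)$ is multiplied by $1+zV(q)$ and $S(h)$ by $1+zV(h)$. By (6) and downward induction, $X(q)$ is multiplied by $1+zG(q)$. By (3), $W(p)$ is multiplied by $1+zu(p)$. Comparing the coefficients of $z$ in $X(q)=\sum_{p\ni q}W(p)$ proves the claim. $\square$

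The next two theorems are our main result.

**Theorem 6.** *Consider any game as above and any initial normal-form profile. Let $\pi(t)$ follow (1), and let $x(t)$ follow (4)–(5). Then $x(t)$ is well defined and realization equivalent to $\pi(t)$, for every agent and every $t\ge0$.*

*Proof.* Let $f(p,s)$ be the fitness along the normal-form trajectory. We prove by induction on $t$, for all agents together, that
$$X^k(q,t)=\sum_{p\ni q}W^k_t(p),\quad\text{where}\quad W^k_t(p)=w_k\pi_{\sigma^k}(p)\prod_{s<t}\big(1+z_sf(p,s)\big).\tag{7}$$
This holds at $t=0$. If it holds at $t$, the numerator of (5) is
$$Y(q,t)=\sum_{p\ni q}\pi(p,0)\prod_{s<t}f(p,s).\tag{8}$$
In particular the denominator $Y(\emptyset,t)$ is positive. By (1), $\pi(p,t)$ is proportional to the summand of (8), so $x(t)$ is realization equivalent to $\pi(t)$. The two dynamics therefore use the same vectors $u(t)$.

By (3), $W^k_t$ has the form required by Lemma 5. Indeed, take $E(q)=\sigma^k(q)\prod_{s<t}(1+z_su(q,s))$ and absorb $w_k$ into $E(\emptyset)$. Lemma 5(b), applied to the tree of component $k$, turns (4) into
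$$X^k(q,t+1)=\sum_{p\ni q}W^k_t(p)\big(1+z_tf(p,t)\big),$$
which is (7) at $t+1$. $\square$

To state the cost, we define the *prediction problem*. Its input is a game and initial mixtures with rational data, a horizon $T\ge1$ in unary, and a rational $\varepsilon\in(0,1)$ in binary. Its output is every $x_i(q,t)$ with $t\le T$, within $\varepsilon$. Let $L$ be the input length and $r=\max_i\operatorname{rank}U_i$.

**Theorem 7.** *The prediction problem can be solved deterministically within each of the following bounds on bit complexity:*

*(a) time $2^T\operatorname{poly}(L)$ and space $\operatorname{poly}(L)$;*

*(b) time $(T+1)^r\operatorname{poly}(L)$;*

*(c) time $(e^{N\eta T}/\varepsilon)^{O(1)}\operatorname{poly}(L)$, if all payoffs lie in $[1-\eta,1+\eta]$.*

*Proof.* We store the past profiles and compute only the coefficients (8). For $v\in\mathbb R^Q$, let
$$m_q(v)=\sum_{p\ni q}\pi(p,0)\,v(p)^t.$$
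Apply Lemma 5(a) to each component in $\mathbb R[y]/(y^{t+1})$, with $E(q)=\sigma^k(q)e^{yv(q)}$. The coefficients of $y^t$ give all the $m_q(v)$ in $O(M|Q|t^2)$ arithmetic operations.

(a) By inclusion–exclusion,
$$Y(q,t)=\frac1{t!}\sum_{J\subseteq\{0,\dots,t-1\}}(-1)^{t-|J|}\,m_q\Big(\sum_{s\in J}u(s)\Big).$$
The terms can be accumulated one at a time. This takes $O(M|Q|t^22^t)$ operations, which is linear in the number of sequences.

(b) Let $b_1,\dots,b_r$ span the column space of $U_i$. Each $f(p,s)$ is a known linear combination of $b_1(p),\dots,b_r(p)$. Expanding the product in (8) expresses $Y(q,t)$ through the moments
$$\sum_{p\ni q}\pi(p,0)\prod_jb_j(p)^{\alpha_j},\qquad \alpha_1+\dots+\alpha_r=t.$$
Up to multinomial factors, these are the coefficients of the polynomial $m_q(y_1b_1+\dots+y_rb_r)$. We evaluate it on $\{0,\dots,t\}^r$ and interpolate one variable at a time.

*Rounding in (a) and (b).* Compute each generation exactly from the stored profiles, and round the result within a factor $e^{\pm\varepsilon_*}$. Suppose the stored profile at time $s$ is correct within a factor $e^{\pm\varepsilon_s}$ in each coordinate. Since $U_i\ge0$, each fitness is then correct within $e^{\pm N\varepsilon_s}$. Therefore
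$$\varepsilon_t\le\varepsilon_*+2N\sum_{s<t}\varepsilon_s,\qquad\text{so}\qquad\varepsilon_t\le(2N+1)^t\varepsilon_*.$$
It suffices to take $\varepsilon_*=\frac12\varepsilon(2N+1)^{-T}$.

In one generation, a nonzero coordinate shrinks by at most the ratio of the extreme payoffs. The stored numbers thus have polynomial length. So do the intermediate numbers: over a common denominator, they are sums of at most exponentially many products of polynomially many numbers of polynomial length.

(c) If $\eta>1/4$, use (a). Otherwise we may enlarge $\eta$ so that $1/(4T)\le\eta\le1/4$. Put $\tau=\eta T$.

Write $f(p,s)=1+\eta a_s(p)$, where $a_s(p)\in[-1,1]$ is the expectation of $(\text{payoff}-1)/\eta$. Evaluating the same sum over leaves on the stored profile gives $v_s(p)$, for a known $v_s\in\mathbb R^Q$. If $N\varepsilon_s\le1/2$, then $|v_s(p)-a_s(p)|\le e^{N\varepsilon_s}-1\le2N\varepsilon_s$. It follows that $|v_s(p)|\le2$ and that $1+\eta v_s(p)$ is within a factor $e^{\pm4N\eta\varepsilon_s}$ of $f(p,s)$.

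Suppose that we evaluate $Y(q,t)/Y(\emptyset,t)$ for these approximate fitnesses within a factor $e^{\pm\varepsilon_*}$. Then
$$\varepsilon_t\le\varepsilon_*+8N\eta\sum_{s<t}\varepsilon_s,\qquad\text{so}\qquad\varepsilon_t\le e^{8N\tau}\varepsilon_*.$$
Hence $\varepsilon_*=\varepsilon e^{-8N\tau}/(2N)$ suffices.

To carry out this evaluation, write
$$\prod_{s<t}(1+\eta v_s(p))=e^{\eta\sum_sv_s(p)}\,\Gamma_p(1),\qquad\Gamma_p(\zeta)=\prod_{s<t}(1+\zeta\eta v_s(p))\,e^{-\zeta\eta v_s(p)}.$$
Since $\log(1+w)\ge w-w^2$ for real $|w|\le1/2$, we have $\Gamma_p(1)\ge e^{-\tau}$. Since $|(1+w)e^{-w}|\le e^{|w|^2/2}$ for complex $w$, we have $|\Gamma_p(\zeta)|\le e^{2\tau}$ on the circle $|\zeta|=\eta^{-1/2}$. By Cauchy's estimate, truncating the Taylor series after degree $d$ changes $\Gamma_p(1)$ by a relative error of at most $e^{3\tau}\eta^{d/2}$. Let $d$ be the least integer that makes this at most $\varepsilon_*/10$.

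The truncation is a polynomial of degree at most $d$ in $v_0(p),\dots,v_{t-1}(p)$, with coefficients independent of $p$. The number of monomials of such degree is at most
$$\binom{T+d}{d}\le\eta^{-d}(1-\eta)^{-T-1}\le4T\,(10e^{3\tau}/\varepsilon_*)^2e^{4\tau}.$$
The first inequality follows from $\sum_d\binom{T+d}{d}\eta^d=(1-\eta)^{-T-1}$.

Lemma 5(a) gives the weighted sum over $p\ni q$ of every such monomial. We apply it to polynomials in $y_0,\dots,y_{t-1}$ truncated after degree $d$, with
$$E(q)=\sigma^k(q)\,e^{\eta\sum_sv_s(q)}\,e^{\sum_sy_sv_s(q)}.$$
Round the real exponentials within a factor $e^{\pm\varepsilon_*/(10|Q|)}$. Every plan's weight is then correct within $e^{\pm\varepsilon_*/4}$, so the ratio is correct within $e^{\pm\varepsilon_*/2}$. This leaves room for the final rounding. Bit lengths are polynomial as before. $\square$

As an illustration of (b), take a two-agent Bayesian game with $n$ independent types per agent and $c$ actions. If payoffs depend only on the agent's own type and the two actions, then $r\le c$. Each agent has $c^n$ plans, yet for fixed $c$ the trajectory is computable in polynomial time.

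## Continuous-time replicator dynamics from correlated strategies

In continuous time the variables $z_t$ are unnecessary, but the mixture components are still needed. With the same initial values, consider the system in $M|Q|$ real variables per agent

$$\dot X^k(q)=X^k(q)\big(G(q;X^k,u)-x^{\mathsf T}u\big),\qquad x=\sum_kX^k.\tag{9}$$

For $M=1$ this is the continuous-time equation of GPR, and the next theorem reduces to the valid case of their result.

**Theorem 8.** *For every initial normal-form profile, the trajectories of (2) and (9) are realization equivalent at all times $t\ge0$.*

*Proof.* Along the solution of (2), put
$$W^k_t(p)=w_k\pi_{\sigma^k}(p)\exp\int_0^t\big(f(p,s)-\bar f(s)\big)\,ds.$$
Then $\sum_kW^k_t=\pi(t)$, and each $W^k_t$ is a product over sequences. By Lemma 5(b), the functions $\sum_{p\ni q}W^k_t(p)$ solve (9). Their retained coordinates stay positive. On that region the vector field is smooth, so the solution is unique. $\square$

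The number of variables must grow with $M$, in either time model.

**Proposition 9.** *For every $n$ there is a game with $O(n)$ nodes and $2^n$ plans with the following property. Fix any $M$ plans, and suppose their mixtures are encoded continuously in $\mathbb R^d$. If the code determines the sequence-form trajectory of (1), or that of (2), then $d\ge M-1$.*

*Proof.* Chance draws $j\in\{1,\dots,n\}$ uniformly. A single agent sees $j$, picks a bit $c_j$ and receives $1+2^{-j}c_j$. Distinct plans have distinct constant fitnesses $f(p)$.

The trajectory determines $\bar f(t)$. Under (1) it therefore determines $\sum_p\pi(p,0)f(p)^t=\prod_{s<t}\bar f(s)$. Under (2) it determines $\sum_p\pi(p,0)e^{tf(p)}=\exp\int_0^t\bar f$. In both cases the times $t=0,\dots,2^n-1$ give an invertible Vandermonde system for $\pi(0)$. The encoding is thus injective, and invariance of domain gives $d\ge M-1$. $\square$

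## Analyzing the hardness of prediction

Each bound in Theorem 7 contains a factor that is not polynomial. One might hope to remove it by asking only for a rough prediction, or by taking selection so weak that (1) is close to exponential weights at every step. The next theorem, proved in the Appendix, shows that the problem remains hard under both restrictions together.

**Theorem 10.** *The prediction problem can be solved in polynomial time with a #P oracle. Moreover, for two agents, fully mixed product starts and $\varepsilon=1/3$, the following hold.*

*(a) For every fixed $\delta\in(0,1)$, the problem is #P-hard under polynomial-time Turing reductions. This holds even for games without chance moves whose payoffs lie in $[1-\eta,1+\eta]$ with $\eta T\le T^\delta$.*

*(b) The problem is W[1]-hard with respect to the number of sequences of agent 2, and hence with respect to $r$.*

Thus, unless $\mathrm P=\mathrm P^{\#\mathrm P}$, no polynomial-time computable dynamics tracks (1) within $1/3$ in all games. Unless $\mathrm{FPT}=\mathrm W[1]$, the exponent in Theorem 7(b) must grow with $r$.

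## Conclusions and future works

We extended the realization equivalence of GPR from one generation with independent strategies to every generation with arbitrary strategies. The resulting trajectory can always be computed in polynomial space. It can be computed in polynomial time for logarithmic horizons, for bounded rank, or under logarithmic cumulative selection, while the general problem is #P-hard.

We have not shown that the factor $2^T$ is optimal. The range of $\eta T$ between logarithmic and $T^\delta$ is also open. Our hard instances are general-sum games with imperfect information, so constant-sum and perfect-information games remain to be classified.

## Appendix

### A game that amplifies a hard quantity

In the game below, agent 2 acts as a clock that presents payoff functions to agent 1 one after another. This builds a partition function $Z$ into the population of agent 1. A coordination game then magnifies the comparison of $Z$ with a threshold.

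Fix finite sets $C_1,\dots,C_n$ with product $C$. Fix $m\ge1$ functions $d_e(c)=\frac1n\sum_jd_{e,j}(c_j)$ on $C$, with rational values $d_{e,j}(c_j)\in[-1,1]$. Let $1/\eta\ge2$ be an integer, let $D=4m+1$, and let $K\ge20D$ be even. Set
$$\beta=\frac\eta4,\quad\lambda=1+\frac\beta D,\quad\ell=\frac{DK}\beta,\quad B=2\ell(D+1),$$
$$\kappa=\frac1B,\quad T=(K+2)B,\quad\Delta=2^{-K/2}.$$
Then $K\ge100$, $\lambda^\ell\ge2^K$, $\kappa\le\beta$, and $\eta T=8D(D+1)K(K+2)\le K^4$.

With $\psi_i=\lambda^{i-\ell}/(1+\lambda^{i-\ell})$, define
$$\Psi(d)=\prod_{i=0}^{2\ell-1}\big(1-\beta^2\psi_i^2d^2\big)\big(1-\beta^2(1-\psi_i)^2d^2\big),\qquad Z=\frac1{|C|}\sum_{c\in C}\prod_{e=1}^m\Psi(d_e(c)).$$

**Lemma 11.** *Given a rational $\theta>0$, one can construct a two-agent game and a fully mixed product start, in time polynomial in $K$, $1/\eta$ and the size of the data, such that:*

- *all payoffs lie in $[1-\eta,1+\eta]$;*
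- *agent 2 has a single information set, with $2(D+1)$ actions;*
- *under (1), a designated sequence $+$ satisfies $x_1(+,T)>5/6$ if $\theta Z\ge e^\Delta$, and $x_1(+,T)<1/6$ if $\theta Z\le e^{-\Delta}$.*

*Chance moves can be avoided if agent 2 is given $n$ times as many actions.*

*Proof.* **The game.** Chance draws $j\in\{1,\dots,n\}$ uniformly. Agent 2, observing nothing, picks a state $k\in\{0,\dots,D\}$ and a sign $\chi_2\in\{\pm1\}$. Agent 1, observing nothing, picks a sign $\chi_1$ and then picks $\mathsf{in}$ or $\mathsf{out}$. After $\mathsf{in}$ she learns $j$ and picks $c_j\in C_j$.

Agent 2 receives $\lambda^k(1+\kappa\chi_1\chi_2)$. Agent 1 receives $(1+\beta b)(1+\kappa\chi_1\chi_2)$, where:

- $b=d_{e,j}(c_j)$ if she chose $\mathsf{in}$ and $k=4e-3$, for $1\le e\le m$;
- $b=-d_{e,j}(c_j)$ if she chose $\mathsf{in}$ and $k=4e-1$, for $1\le e\le m$;
- $b=1$ if $k=D$ and she chose $(+,\mathsf{in})$ or $(-,\mathsf{out})$;
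- $b=0$ otherwise.

All payoffs lie between $(1-\beta)^2\ge1-\eta$ and $e^{2\beta}\le1+\eta$.

Initially all choices are independent. The signs and the $c_j$ are uniform, the odds of $\mathsf{in}$ against $\mathsf{out}$ are $\theta$, and state $k$ has probability proportional to $\lambda^{-\ell k^2}$.

To remove chance, let agent 2 also pick $j$, initially uniformly. Her fitness does not depend on $j$, so $j$ stays uniform and independent of her other choices.

**The exact evolution.** Let $\alpha(t)$ and $\omega(t)$ be the log-odds of $\chi_1=+1$ and $\chi_2=+1$. The fitness of $(k,\chi_2)$ is $\lambda^k(1+\kappa\chi_2\tanh(\alpha/2))$. Hence $k$ and $\chi_2$ stay independent, and the law of $k$ is $y_k(t)\propto\lambda^{kt-\ell k^2}$.

Let $b_k(p)$ be the average of $b$ over $j$, for plan $p$ in state $k$. By that independence, the fitness of $p$ is
$$\big(1+\kappa\chi_1\tanh(\omega/2)\big)\Big(1+\beta\sum_ky_k(t)b_k(p)\Big).$$
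Put $\varphi(w)=2\operatorname{artanh}(\kappa\tanh(w/2))$. Then
$$\alpha(t)=F(t)+I(t),\qquad I(t)=\sum_{s<t}\varphi(\omega(s)),\qquad\omega(t)=\sum_{s<t}\varphi(\alpha(s)),\tag{10}$$
where $F=\log(Y_+/Y_-)$ and
$$Y_\pm(t)=\sum_{p\,:\,\chi_1=\pm1}\pi_1(p,0)\prod_{s<t}\Big(1+\beta\sum_ky_k(s)b_k(p)\Big).$$

**The clock.** Write $t=2\ell k+i$ with $0\le k<D$ and $0\le i<2\ell$. Then $y_{k+\nu}/y_k=\lambda^{\nu i-\ell\nu^2}$. For $\nu\le-1$ this ratio is at most $\lambda^{-\ell}$. For $\nu\ge2$,
$$y_{k+\nu}/y_{k+1}=\lambda^{(\nu-1)(i-\ell(\nu+1))}\le\lambda^{-\ell}.$$
Let $\hat y(t)$ be $y(t)$ conditioned on $\{k,k+1\}$, so that $\hat y_k=1-\psi_i$ and $\hat y_{k+1}=\psi_i$. For $t\ge2\ell D$, let $\hat y(t)$ be the point mass at $D$. There the estimate for $\nu\le-1$ applies with $k=D$. In all cases $\|y(t)-\hat y(t)\|_1\le2D2^{-K}$.

Define $\hat F$ as $F$, with $\hat y$ in place of $y$. The function $\log(1+\beta w)$ is $(\eta/2)$-Lipschitz on $[-1,1]$. So for $t\le T$,
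$$|F(t)-\hat F(t)|\le2\eta TD2^{-K}\le K^52^{-K}\le\Delta/256.\tag{11}$$

**The signal.** Each $\hat y(t)$ charges only one odd state, and $b_k=0$ for even $k$. An odd state $k\le D-2$ has the weights $\psi_i$ during one window of length $2\ell$ and the weights $1-\psi_i$ during the next. Thus, under $\hat y$, the product in $Y_\pm$ for the plan $(\chi_1,\mathsf{in},c)$ equals $\prod_e\Psi(d_e(c))$ at time $2\ell(D-1)$. Up to that time, $\hat F=0$ by symmetry between the two signs.

Afterwards only state $D$ contributes. With $\Pi(t)=\prod_{s<t}(1+\beta\hat y_D(s))$, we obtain for all $t$
$$\hat F(t)=\log\frac{\theta Z\,\Pi(t)+1}{\theta Z+\Pi(t)},\qquad\tanh\frac{\hat F(t)}2=\frac{\theta Z-1}{\theta Z+1}\cdot\frac{\Pi(t)-1}{\Pi(t)+1}.$$
Here $\Pi(t)\ge1$ always, and $\Pi(t)\ge(1+\beta)^{2\ell}\ge3$ for $t\ge B$.

Assume $\theta Z\ge e^\Delta$. Then $\hat F\ge0$ always, and $\hat F(t)\ge\tanh(\Delta/2)\ge\Delta/3$ for $t\ge B$. Put $g=\Delta/4$. By (11),
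$$F(t)\ge-g/64\quad(0\le t\le T),\qquad F(t)\ge g\quad(B\le t\le T).$$

**Amplification.** The function $\varphi$ is odd and increasing, and
$$\tfrac34\kappa\min\{w,2\}\le\varphi(w)\le\kappa w\qquad(w\ge0).$$
Induction in (10) shows that $I(t)$ and $\omega(t)$ are both at least $-\frac g{64}((1+\kappa)^t-1)$. For $t\le2B$ this bound is at least $-g/8$. Hence $\alpha(t)\ge7g/8$ for $B\le t\le2B$, and
$$\omega(2B)\ge-\frac g8+\frac34\cdot\frac{7g}8\ge\frac g2.$$

For $2B\le t\le T$, let $\mu(t)=\min\{g+I(t),\omega(t)\}$. Then $\mu(t)\le\alpha(t)$ and $\mu(2B)\ge\Delta/8$. By (10), $\mu(t+1)\ge\mu(t)+\varphi(\mu(t))$. Since $(1+\frac34\kappa)^B\ge7/4$, it follows that
$$\alpha(T)\ge\mu(T)\ge\min\{2,\ (7/4)^K\Delta/8\}=2.$$
So $x_1(+,T)\ge e^2/(1+e^2)>5/6$. If $\theta Z\le e^{-\Delta}$, the same argument applies to $-F$, $-I$, $-\alpha$ and $-\omega$. $\square$

### Proof of Theorem 10

*Upper bound.* Use the rounding scheme of Theorem 7(a). After denominators are cleared, (8) is a sum over plans of nonnegative integers computable in polynomial time. One #P query evaluates it.

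For the lower bounds, let $\Theta=\beta^2\sum_i(\psi_i^2+(1-\psi_i)^2)$. Then
$$DK\eta/4\le\Theta\le DK\eta/2,\qquad0<\Psi(d)\le e^{-\Theta d^2}\quad(|d|\le1).\tag{12}$$

*Part (a).* Counting the maximum cuts of a graph is #P-hard (Jerrum and Sinclair 1993). Take a graph with $n$ vertices and $m\ge1$ edges, and let $n_l$ be the number of $c\in\{0,1\}^n$ that cut exactly $l$ edges. We compute every $n_l$.

Fix an integer $a\ge4/\delta$. Set $K=a'(n+m)^2$ and $\eta=K^{-a}$, where $a'$ is a sufficiently large even constant depending on $a$. Since $T\ge1/\eta$, we have $\eta T\le K^4\le T^\delta$.

Let $C_j=\{0,1\}$. For each edge $e=\{j,j'\}$, let $d_e(c)=\xi(c_j-c_{j'})/n$, with a parameter $\xi\in[0,1/K]$. Then
$$Z=2^{-n}\sum_{l=0}^mn_l\gamma^l\in(0,1],\qquad\gamma=\Psi(\xi/n).$$

For $z\in(0,1)$, apply Lemma 11 with $\theta=1/z$, and ask for $x_1(+,T)$ within $1/3$. An answer of at least $1/2$ implies $Z>ze^{-\Delta}\ge z-\Delta$. A smaller answer implies $Z<ze^\Delta\le z+2\Delta$. So $K$ bisection steps determine $Z$ within $3\Delta$.

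We do this for $\xi=l/(mK)$, $l=0,\dots,m$. The corresponding nodes $\gamma$ are rationals computable in polynomial time. For $|d|\le1/K$, every subproduct of $\Psi(d)$ is at least $1-\Theta d^2\ge1/2$. The derivative of $\Psi$ with respect to $d^2$ is therefore at most $-\Theta/2\le-\eta$. So the nodes lie in $[1/2,1]$ and are at least $\eta/(nmK)^2\ge K^{-a-4}$ apart.

Lagrange interpolation now recovers each $n_l$ with error at most
$$3\Delta\cdot2^n(m+1)\big(2K^{a+4}\big)^m.$$
Since $\Delta=2^{-K/2}$, this is less than $1/2$ when $a'$ is large. Rounding gives $n_l$ exactly. All the games and horizons used have polynomial size.

*Part (b).* Deciding whether a graph has a clique of size $k$ is W[1]-hard with respect to $k$ (Downey and Fellows 1995). Let $k\ge3$, and let the graph have vertices $1,\dots,v$ and at least one edge.

Take $n=\binom k2$ sets $C_j$, one for each pair $i<i'$ in $\{1,\dots,k\}$. Each set consists of the ordered pairs of adjacent vertices, read as a label for $i$ and a label for $i'$. Every index thus receives $k-1$ labels. Let the functions $d_e$ be the differences between consecutive labels of the same index, divided by $nv$. There are $m=k(k-2)$ of them. They all vanish at some $c\in C$ exactly when the graph has a $k$-clique.

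Take $\eta=1/2$. If there is a clique, then $Z\ge1/|C|$. Otherwise every $c$ has some $|d_e(c)|\ge1/(nv)$, and (12) gives $Z\le\exp(-DK/(8n^2v^2))$. Since $|C|\le v^{2n}$, some $K$ polynomial in $k$ and $v$ makes this at most $1/(9|C|)$.

With $\theta=3|C|$, we have $\theta Z\ge3$ in the first case and $\theta Z\le1/3$ in the second. By Lemma 11, one prediction within $1/3$ decides between them. Agent 2 has $2(D+1)=O(k^2)$ actions, so $r=O(k^2)$. $\square$

## References

- Andrade, G. P.; Frongillo, R.; and Piliouras, G. 2022. No-regret learning in games is Turing complete. arXiv:2202.11871.
- Barvinok, A. 1996. Two algorithmic results for the traveling salesman problem. *Mathematics of Operations Research* 21.
- Cressman, R. 2003. *Evolutionary Dynamics and Extensive Form Games*. MIT Press.
- Downey, R., and Fellows, M. 1995. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science* 141.
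- Farina, G.; Lee, C.-W.; Luo, H.; and Kroer, C. 2022. Kernelized multiplicative weights for 0/1-polyhedral games: Bridging the gap between learning in extensive-form and normal-form games. *ICML*. arXiv:2202.00237.
- Felsenstein, J. 1965. The effect of linkage on directional selection. *Genetics* 52.
- Gatti, N.; Panozzo, F.; and Restelli, M. 2013. Efficient evolutionary dynamics with extensive-form games. *AAAI*. arXiv:1304.1456.
- Gatti, N., and Restelli, M. 2016. Sequence-form and evolutionary dynamics: Realization equivalence to agent form and logit dynamics. *AAAI*.
- Jerrum, M., and Sinclair, A. 1993. Polynomial-time approximation algorithms for the Ising model. *SIAM Journal on Computing* 22.
- Koutis, I., and Williams, R. 2009. Limits and applications of group algebras for parameterized problems. *ICALP*.
- Lanctot, M. 2014. Further developments of extensive-form replicator dynamics using the sequence-form representation. *AAMAS*.
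- Pratt, K. 2019. Waring rank, parameterized and exact algorithms. *FOCS*. arXiv:1807.06194.
- Ryser, H. J. 1963. *Combinatorial Mathematics*. Mathematical Association of America.
- Takimoto, E., and Warmuth, M. 2003. Path kernels and multiplicative updates. *Journal of Machine Learning Research* 4.
- von Stengel, B. 1996. Efficient computation of behavior strategies. *Games and Economic Behavior* 14.
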